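# The Limits of Hierarchical b-Matching: A Dichotomy for Lower and Upper Bounds on Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical $b$-matching is a multiset of edges that obeys a bound on the degree sum of every set in a laminar family. Emek, Kutten, Shalom and Zaks showed how to find a largest one in polynomial time. We ask which other set systems can take the place of the hierarchy. When the sets carry both lower and upper bounds, we answer this for every class of set systems that is closed under deleting sets and elements.

Suppose that the incidence matrices of the class are bounded-rank perturbations of *quasi-laminar* matrices. These are signed laminar matrices in which a maximal set may carry a second sign pattern. Then the problem can be solved in randomized polynomial time, with binary capacities and unary weights. For every other class, feasibility is NP-complete, already on star forests.

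The same boundary holds for the original problem, which has upper bounds only, if the class is also closed under complementing sets. It holds for the weighted version of that problem if the class has bounded Helly number. The main tool is a structure theorem, which shows that a class beyond the boundary contains one of finitely many explicit families of matrices.

## 1 Introduction

A $b$-matching of a graph is a multiset of edges in which every vertex $v$ has degree at most $b_v$. Like an ordinary matching [6], an optimal $b$-matching can be found in polynomial time. This remains true for every system of integer linear equations with bounded variables whose columns have $\ell_1$-norm at most two [7]. Emek, Kutten, Shalom and Zaks [8] added upper bounds on the degree sums of a laminar family of vertex sets, and maximized the number of edges in time $O(|V||E|)$. Madarasi [13] solved the weighted version, which they had left open, in strongly polynomial time, and also allowed lower bounds.

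Some restriction on the sets is necessary, because many independent pairs of crossing sets can express 3-dimensional matching. A reduction of this kind appears in [13]. Related observations underlie the theorem of Feder on Boolean constraints with two occurrences per variable [9] and the dichotomy of Huang for classified stable matchings [10]. In those settings, a bad configuration that is allowed once can be repeated at will. They do not cover a class of set systems whose crossings are numerous but not independent.

Such classes arise naturally in the scenario of [8], where the budgets of departments and faculties limit research visits. Laminarity is destroyed by a few grants that cut across departments. It is also destroyed by a central office whose visits count against every budget, and by quotas on the people outside each department. It turns out that all three changes are harmless, even together. In contrast, suppose that lower and upper bounds are attached to the initial segments of two seniority lists, $1,2,3,4,\dots$ and $2,1,4,3,\dots$. The lists differ only by swaps of neighbours, yet the problem becomes NP-complete.

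In this work we locate the boundary between these two behaviours. The *defect* of a set system is the least rank of the difference between its incidence matrix and a quasi-laminar matrix. For every class closed under deleting sets and elements, we prove the following.

- If the defect is bounded, then the problem with lower bounds, upper bounds and unary weights can be solved in randomized polynomial time. Capacities and bounds may be given in binary.
- If the defect is unbounded, then it is NP-complete to decide whether the lower and upper bounds can be met.
- With upper bounds only, unbounded defect still implies NP-hardness in three cases: for the cardinality problem of [8] on classes closed under complementing sets; for the same problem on classes of bounded Helly number and bounded chain length; and for the weighted problem on classes of bounded Helly number.

We do not classify the remaining classes for upper bounds only. To our knowledge, no classification of this kind was known for any of these problems. The boundary is not total unimodularity. Some totally unimodular classes are hard, and some tractable classes are at unbounded rank distance from all totally unimodular matrices.

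Our algorithm ends with a call to the algorithm of Lassota and Ligthart [12] for matching programs with few additional rows. That algorithm already handles a hierarchy with a bounded number of additional sets. Our main contribution is the proof that every class of unbounded defect contains a hard pattern. Its form, which offers either a perturbation of a simple structure or a large regular pattern, is modelled on theorems for vertex-minors and binary matroids [3] and for monadically dependent graph classes [5]. We do not use those theorems.

Section 2 contains the definitions. Section 3 proves the structure theorem, the lower bounds and the algorithm. Section 4 lists open problems.

## 2 Preliminaries

**Sets and matrices:** We identify a family $\mathcal L$ of subsets of $U$ with its incidence matrix $A$. The rows are the sets, and the columns are the elements. Repeated and empty sets are allowed. Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two of its sets cross.

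A matrix *contains* another if the latter is a submatrix of it, up to permutations of rows and columns. A class $\mathcal A$ of 0/1 matrices is *hereditary* if it is closed under containment. We use three further properties of a hereditary class.

- It is *closed under complements* if appending the complement of a row to a member gives a member.
- It has *bounded Helly number* if it excludes the complement of some identity matrix.
- It has *bounded chain length* if the strictly increasing chains of sets in its members have bounded length.

A vector is *between* $z$ and $z'$ if each of its coordinates lies in the closed interval whose ends are the corresponding coordinates of $z$ and $z'$.

**Quasi-laminar matrices:** An *obstruction* is a matrix obtained, by permuting and negating rows and columns, from one of

$$
O_1=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad
O_2=\begin{pmatrix}1&1&1\\1&-1&0\end{pmatrix},\qquad
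O_3=\begin{pmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{pmatrix}.
$$

A matrix with entries $0,\pm1$ is *quasi-laminar* if it contains no obstruction.

**Lemma 1.** *A matrix with entries $0,\pm1$ is quasi-laminar if and only if the following hold.*

*i) The supports of its rows form a laminar family.*

*ii) If the support of a row $f$ is strictly contained in that of a row $g$, then $g=f$ or $g=-f$ on the support of $f$.*

*iii) Up to sign, at most two different rows have any given support.*

*Proof.* A failure of i) gives $O_1$, and a failure of ii) gives $O_2$. Suppose that three rows have the same support and are pairwise different up to sign. Up to sign, each of their nonzero columns is one of the four vectors $(1,\pm1,\pm1)$. At least three of these vectors occur, since otherwise two of the rows would agree up to sign. Any three of them give $O_3$.

Conversely, $O_1$ violates i). Given i), $O_2$ violates ii), and $O_3$ violates ii) or iii). ∎

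The *defect* $\delta(A)$ of a 0/1 matrix $A$ is the minimum real rank of $A-F$ over all quasi-laminar $F$. It does not increase when we pass to a submatrix. Laminar families have defect $0$. Adding one arbitrary set or element increases the defect by at most one. So does complementing any number of sets, or adding the same group of new elements to any number of sets.

The second sign pattern in iii) matters. Let $A_n$ consist of the sets $\{u_i,v_i\}$ and $\{u_i\}\cup\{v_j:j\ne i\}$ for $i\in[n]$. Subtracting the indicator of $\{v_1,\dots,v_n\}$ from the sets of the second kind leaves $n$ diagonal blocks $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Thus $\delta(A_n)\le1$. Moreover, $A_n$ has rank at least $2n-1$ over the reals and at most $n+1$ over $GF(2)$. These two ranks coincide for a totally unimodular matrix. Hence $A_n$ differs from every such matrix by rank at least $(n-2)/2$.

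**Patterns:** A *pattern* is a triple $(B,P,Q)$ of 0/1 matrices of equal shape such that $B-P$ is an obstruction. There are finitely many patterns. Each defines a family of block matrices

$$
\Pi_n=\Pi_n(B,P,Q)=
\begin{pmatrix}
B&P&\cdots&P\\
Q&B&\cdots&P\\
\vdots&&\ddots&\vdots\\
Q&Q&\cdots&B
\end{pmatrix}
$$

with $n$ diagonal blocks. A matrix is *$n$-free* if it contains $\Pi_n$ for no pattern.

For example, the pattern $(O_1,0,0)$ gives disjoint pairs of crossing sets, which form a totally unimodular matrix. The two seniority lists of the introduction contain the family in which $B=O_1$, $P=0$ and $Q$ is the all-ones matrix.

**H-matchings:** An instance over $\mathcal A$ consists of:

- a graph $G$ with edge capacities $c_e$;
- a family $\mathcal L$ of subsets of a set $U\subseteq V(G)$, whose matrix belongs to $\mathcal A$;
- bounds $\ell_L\le b_L$ for every $L\in\mathcal L$ and for every singleton $L\subseteq V(G)$.

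Capacities and bounds are non-negative integers in binary. An *H-matching* is a multiset $M$ of edges, with multiplicities $0\le x_e\le c_e$, such that $\ell_L\le\sum_{v\in L}d_v\le b_L$ for all these sets $L$. Here $d_v$ is the degree of $v$ in $M$.

> **General H-matching($\mathcal A$)**
>
> **Input:** An instance over $\mathcal A$, and integer edge weights in unary.
>
> **Output:** An H-matching of maximum weight, or the statement that no H-matching exists.

**Max Weight H-matching($\mathcal A$)** is the case in which all lower bounds are zero. **Max H-matching($\mathcal A$)** is the case in which, in addition, all weights are one. The problem of [8] is Max H-matching over the class of laminar families.

**Matching programs:** Call an integer matrix *bidirected* if each of its columns has $\ell_1$-norm at most two. We use two published facts.

- **(F1)** (Berndt, Mnich and Stamm [1]; see also [12].) The Graver basis elements of a bidirected matrix have entries of absolute value at most two. In particular, a one-dimensional kernel of a bidirected matrix is spanned by such an integer vector.
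- **(F2)** (Lassota and Ligthart [12].) Fix $h$. Consider an integer program $\min\{w^\top\xi : D\xi=g,\ W\xi=g',\ l\le\xi\le u\}$, where $D$ is bidirected and $W$ has $h$ rows. A randomized algorithm solves it in time polynomial in the input length and in the largest absolute value of an entry of $w$ or $W$.

## 3 Beyond Hierarchies

The proof has four parts. In Section 3.1 we show that quasi-laminar constraints can be written as bidirected equations, and that patterns have unbounded defect. In Section 3.2 we prove the converse: a matrix without a long pattern has small defect. Section 3.3 shows that every pattern is hard. Section 3.4 gives the algorithm and combines the results.

### 3.1 Quasi-laminar constraints

Part i) of the next lemma extends the formulation of laminar constraints in [13]. Part ii) is the usual alternating trail argument, as in the theory of jump systems [2].

**Lemma 2.** *Let $F$ be quasi-laminar, let $\ell$ and $b$ be integer vectors, and let $Z$ be the set of integer vectors $z$ with $\ell\le Fz\le b$.*

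*i) In polynomial time one can construct a system of equations, in $z$ and in auxiliary variables with lower and upper bounds, whose integer solutions project onto $Z$. All coefficients are $0$ or $\pm1$. Each auxiliary variable occurs in at most two equations, and each coordinate of $z$ occurs in at most one.*

*ii) If $z,z'\in Z$ and $z_v\ne z'_v$, then some $z''\in Z$ between $z$ and $z'$ satisfies $z''_v\ne z_v$ and $\|z''-z\|_1\le2$.*

*Proof.* i) Check the zero rows directly, and merge rows that agree up to sign by intersecting their bounds. If this reveals a contradiction, output the equation $0=1$. Every remaining support $S$ belongs to one row or to two rows. Call it *plain* or *twisted*, respectively. By Lemma 1 ii), a twisted support is maximal.

For a plain support $S$ with row $f$, introduce a variable $y_S=f\cdot z$ with the bounds of $f$. By Lemma 1 ii),

$$
y_S=\sum_{S'}\pm y_{S'}+\sum_v\pm z_v. \tag{1}
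$$

Here $S'$ ranges over the children of $S$ in the laminar family of supports, and $v$ ranges over the elements of $S$ that lie in no child.

Now let $S$ be twisted, with rows $f$ and $f'$. The supports of $(f+f')/2$ and $(f-f')/2$ partition $S$. By Lemma 1 ii), every child of $S$ lies within one of the two parts. Therefore

$$
\alpha=\tfrac12(f+f')\cdot z\qquad\text{and}\qquad\beta=\tfrac12(f-f')\cdot z \tag{2}
$$

are signed sums as in (1), with no term in common. We must express that $(\alpha,\beta)$ lies in the set $X$ of integer pairs that satisfy given lower and upper bounds on $\alpha+\beta$ and on $\alpha-\beta$.

Suppose that the two bounds on $\alpha+\beta$ differ by at least three. Then $X=X'+\{(0,0),(1,1)\}$, where $X'$ is obtained by lowering the upper bound by two. The same holds for $\alpha-\beta$ with the vector $(1,-1)$. Hence we can compute integers $p_0,q_0\ge0$ such that

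$$
X=X_0+\{p(1,1)+q(1,-1):p,q\in\mathbb Z,\ 0\le p\le p_0,\ 0\le q\le q_0\},
$$

where both pairs of bounds defining $X_0$ differ by at most two.

In the coordinates $(\alpha+\beta,\alpha-\beta)$, the set $X_0$ lies in a $3\times3$ grid, and the two coordinates of each of its points have equal parity. So it lies either among the centre and the corners of the grid, or among the four midpoints of its sides. In the original coordinates these are a *cross* $o+\{0,\pm e_1,\pm e_2\}$ and a unit square. Every proper subset of a unit square also lies in a cross. We may therefore write

$$
(\alpha,\beta)=o+p(1,1)+q(1,-1)+\sum_i\tau_i t_i,\qquad \tau_i\in\{0,1\}. \tag{3}
$$

If $X_0$ is a full unit square, take $t_1=e_1$ and $t_2=e_2$. Otherwise, let the $t_i$ be the points of $X_0-o$, where $o$ is the centre of a cross containing $X_0$, and add the equation $\sum_i\tau_i=1$. Substituting the signed sums (2) into (3) gives a system with the required properties.

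ii) Extend $z$ and $z'$ to solutions of the system, and split their difference into unit changes of single variables. In each equation the contributions of these units cancel, so we can pair the positive contributions with the negative ones. The pairing links the units into paths and cycles.

A unit change of a coordinate of $z$ contributes to at most one equation, so it is an end of its path. Take a path that starts with a unit change of $z_v$, and apply its changes to the first solution. The result satisfies all equations and lies between the two solutions. The path contains at most two unit changes of $z$. ∎

The next lemma shows how an obstruction breaks this exchange property. Informally, it forces three coordinates to change together.

**Lemma 3.** *For every obstruction $O$ there is a vector $a\in\{\pm1,\pm2\}^3$ with the following property. If an integer vector $z$ is between $0$ and $a$, and $Oz$ is between $0$ and $Oa$, then $z\in\{0,a\}$. If $O$ has two rows, then $Oa=0$.*

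*Proof.* The statement is invariant under permuting and negating rows and columns. For $O_1$ take $a=(1,-1,1)$, and for $O_2$ take $a=(1,1,-2)$. In both cases $a$ generates the integer kernel.

For $O_3$ take $a=(1,1,1)$, so that $O_3a=(1,1,1)$. If $z\in\{0,1\}^3$ has exactly one nonzero entry, then $O_3z$ has an entry $-1$. If it has exactly two, then $O_3z$ has an entry $2$. ∎

**Lemma 4.** *For every pattern, $\delta(\Pi_n)>k$ whenever $n>2\cdot4^{6k}$.*

*Proof.* Suppose that $\Pi_n=F+R$, where $F$ is quasi-laminar and $R$ has rank at most $k$. The entries of $R$ take at most four values, so $R$ has at most $4^k$ distinct rows and at most $4^k$ distinct columns. Hence there are indices $i<j<l$ whose row blocks in $R$ are equal and whose column blocks in $R$ are equal. All nine blocks of $R$ with these indices are then the same matrix $R_0$.

The row blocks $i,j$ and the column blocks $j,l$ of $F$ form the quasi-laminar matrix

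$$
\begin{pmatrix}P'&P'\\B'&P'\end{pmatrix},\qquad P'=P-R_0,\quad B'=B-R_0 .
$$

Let $O=B'-P'=B-P$, and let $a$ be given by Lemma 3. Consider the integer vectors $(z,\bar z)$ such that $P'z+P'\bar z=0$ and $B'z+P'\bar z$ is between $0$ and $Oa$.

Both $(0,0)$ and $(a,-a)$ are such vectors. By Lemma 2 ii), there is one between them with $z\ne0$ and $\|z\|_1\le2$. Subtracting its two conditions shows that $Oz$ is between $0$ and $Oa$. Lemma 3 gives $z=a$, but $\|a\|_1\ge3$. ∎

### 3.2 Unavoidable patterns

We now decompose an $n$-free matrix in three stages. First we make every six rows laminar, modulo a partition of the columns into few parts. Then we make all rows laminar simultaneously, ignoring signs. Finally we repair the signs. The first and last stages are greedy, and the following lemma bounds their number of rounds.

For tuples $I$ of rows and $J$ of columns, possibly with repetitions, $A[I,J]$ denotes the corresponding matrix of entries.

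**Lemma 5.** *For all $n$ and $t$ there is an $N$ with the following property. Let $I_1,\dots,I_N$ be tuples of rows of a 0/1 matrix $A$, of a common length at most $t$. Let $J_1,\dots,J_N$ be tuples of columns, also of a common length at most $t$. If $A[I_j,J_j]-A[I_i,J_j]$ contains an obstruction whenever $i<j$, then $A$ is not $n$-free.*

*Proof.* Colour each pair $i<j$ by the triple $(A[I_j,J_j],A[I_i,J_j],A[I_j,J_i])$. By Ramsey's theorem, there are $n+2$ indices all of whose pairs have the same colour $(B,P,Q)$. Rename them $0,\dots,n+1$. In every tuple, keep only the positions of one fixed obstruction $O$ in $B-P$. The indices $1,\dots,n$ now give $\Pi_n$, provided that no row or column of $A$ is used twice.

A repetition within one tuple would give two equal rows or columns of $O$, which is impossible. Let $1\le i<j\le n$.

Suppose that column $\gamma$ of $J_i$ is column $\gamma'$ of $J_j$. The rows $I_i$ give $B_{*\gamma}=P_{*\gamma'}$, and the rows $I_0$ give $P_{*\gamma}=P_{*\gamma'}$. Then $O$ has a zero column, which is impossible.

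Suppose that row $\rho$ of $I_i$ is row $\rho'$ of $I_j$. The columns $J_j$ give $P_{\rho*}=B_{\rho'*}$, and the columns $J_{n+1}$ give $P_{\rho*}=P_{\rho'*}$. Then $O$ has a zero row, which is also impossible. ∎

Let $\mathcal C$ be a partition of the columns into *cells*. A list of rows is *$\mathcal C$-laminar* if it can be made laminar by replacing each row with its symmetric difference with some union of cells.

**Lemma 6.** *For every $n$ there is a $k$ such that the following holds. Given an $n$-free matrix, one can find in polynomial time a partition $\mathcal C$ with at most $k$ cells for which every list of six rows is $\mathcal C$-laminar.*

*Proof.* Start with a single cell. In round $j$, choose a list $I_j$ of six rows that is not laminar modulo the current partition, and refine the partition by these rows. Stop if there is no such list.

We associate a bounded set of columns with round $j$. Define the *profile* of a cell $C$, before the refinement, as the set of vectors in $\{0,1\}^6$ that occur as columns of $A[I_j,C]$. Choose one cell for each profile that occurs. In that cell, choose one column for each vector of the profile. Let $J_j$ list the chosen columns, padded by repetition to length $2^{70}$.

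The rows $I_j$, restricted to $J_j$, are still not laminar modulo the partition. Otherwise, we could treat each cell in the same way as the chosen cell with the same profile. This would make the full rows laminar, because laminarity depends only on which column vectors occur.

For $i<j$, each row of $I_i$ is a union of cells in round $j$. Hence two rows of $A[I_j,J_j]-A[I_i,J_j]$ have crossing supports, and this matrix contains an obstruction. By Lemma 5, the number of rounds is bounded in terms of $n$, and therefore so is the number of cells. Each round can be carried out by exhaustive search in polynomial time. ∎

The next lemma is the core of the proof. In Lemma 6, the cells that are flipped in a row may depend on the other five rows of the list. We now make a single choice for each row, at the price of using a few sets that are not unions of cells.

**Lemma 7.** *For every $k$ there is a $k'$ with the following property. Let $\mathcal C$ have at most $k$ cells, and let every list of six rows be $\mathcal C$-laminar. Then one can find in polynomial time a set $p_r$ for each row $r$, with at most $k'$ distinct sets among them, such that the sets $L_r=r\triangle p_r$ form a laminar family.*

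*Proof.* A row *splits* a set of columns if it contains some but not all of them. Let $\sigma(r)$ be the set of cells that $r$ splits. For each nonempty value of $\sigma$, choose one row attaining it, and call that row a *marker*. If $\sigma(r)\neq\emptyset$, let $w(r)$ be the marker with $\sigma(w(r))=\sigma(r)$.

For a marker $w$ and a cell $C\in\sigma(w)$, call $C\cap w$ and $C\setminus w$ *halves*. Form a set $Y$ by choosing one column from every cell and one from every half, and put $Y_C=Y\cap C$.

The *test sets* are the cells, the halves, and the two-element subsets of the sets $Y_C$. Each test set lies in one cell and meets $Y$. The *type* of a row is the collection of test sets that it splits. The number of types is bounded in terms of $k$.

Call a row *inner* if it splits some $Y_C$, and *outer* otherwise. Choose one representative of each type of inner rows. For an inner row $r$, let $r^\circ$ be the representative of its type. For an outer row, let $r^\circ=\emptyset$. Fix a column $y_C\in Y_C$ for each cell, and define

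$$
L_r=\bigcup_{C\in\mathcal C}\{v\in C:\ r\triangle r^\circ\text{ contains exactly one of }v\text{ and }y_C\}. \tag{4}
$$

The set $p_r=r\triangle L_r$ is the symmetric difference of $r^\circ$ and a union of cells. Hence it takes a bounded number of values. Note that $L_r$ meets only cells of $\sigma(r)$.

It remains to show that $L_r$ and $L_s$ are nested whenever they intersect. Fix two such rows. Then $\sigma(r)$ and $\sigma(s)$ have a common cell. Let $\Omega$ be the union of the cells in $\sigma(r)\cup\sigma(s)$.

*The local tree.* List the rows $r$, $s$, $w(r)$ and $w(s)$, together with the representatives of those of $r,s$ that are inner. If $r$ and $s$ have the same type, list their representative once. This list has at most six entries, so it is $\mathcal C$-laminar.

The usual tree representation of the resulting laminar family is a tree $T$ in which every column is placed at a node and every entry $t$ of the list has its own edge $e_t$. A subset of a cell is split by $t$ exactly when it has columns on both sides of $e_t$. We use two consequences.

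- If $t$ splits a subset of a cell, and this subset lies in a subtree, then $e_t$ is an edge of that subtree.
- For a listed marker $w$, each side of $e_w$ meets $Y_C$ for every $C\in\sigma(w)$.

If $r$ is outer, let $K_r$ be the side of $e_r$ that does not contain $e_{w(r)}$. If $r$ is inner, deleting $e_r$ and $e_{r^\circ}$ leaves three components. Let $K_r$ be the middle one, and call the other two the *end components*. Define $K_s$ in the same way.

*Claim. $K_r$ contains no column of $Y\cap\Omega$. The same holds for $K_s$.*

First let $r$ be outer, and let $C\in\sigma(r)$. The side of $e_{w(r)}$ that does not contain $e_r$ meets $Y_C$ and is disjoint from $K_r$. Since $r$ does not split $Y_C$, the set $Y_C$ misses $K_r$.

Suppose that a cell of $\sigma(s)\setminus\sigma(r)$ meets $K_r$. Then it lies in $K_r$, so $e_{w(s)}$ is an edge of $K_r$. One side of this edge therefore lies in $K_r$. That side meets $Y_C$ for a cell $C\in\sigma(r)\cap\sigma(s)$, contrary to the previous paragraph. This proves the claim for outer rows.

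Now let $r$ be inner. Since $r$ and $r^\circ$ have the same type, each test set either meets both end components or lies within one of the three components. Applying this to pairs shows that

$$
\text{each } Y_C \text{ is either contained in } K_r \text{ or disjoint from it.} \tag{5}
$$

Moreover, $K_r$ contains a column $v$ of some cell $C_0\in\sigma(r)$. Otherwise $e_r$ and $e_{r^\circ}$ would separate the same pairs of columns in every cell, and $L_r$ would be empty.

Let $w\in\{w(r),w(s)\}$. We show that $e_w$ is not on the path joining $e_r$ to $e_{r^\circ}$. If it were, then $w$ would split $C_0$, because $C_0$ meets both end components. The half of $C_0$ on the side of $e_w$ containing $v$ would then meet $K_r$ and exactly one end component. This is impossible for a test set. Consequently, if $e_w$ is an edge of $K_r$, then one of its sides lies in $K_r$, and so $K_r$ meets $Y_C$ for every $C\in\sigma(w)$.

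The row $r$ splits $Y_{C^*}$ for some $C^*\in\sigma(r)$. By (5), this set misses $K_r$. Hence $e_{w(r)}$ is not an edge of $K_r$. For every $C\in\sigma(r)$ the row $w(r)$ splits $Y_C$, so $Y_C$ is not contained in $K_r$, and by (5) it misses $K_r$.

Since $\sigma(s)$ has a cell in common with $\sigma(r)$, it follows that $e_{w(s)}$ is not an edge of $K_r$ either. The same reasoning then shows that $Y_C$ misses $K_r$ for every $C\in\sigma(s)$. The argument for $K_s$ is symmetric, and the claim is proved.

*Comparing the two sets.* For each cell $C\subseteq\Omega$, the claim gives $y_C\notin K_r$. A column $v\in C$ therefore lies in $K_r$ exactly when it is separated from $y_C$ by exactly one of the edges bounding $K_r$. By (4), $L_r$ is the set of columns of $\Omega$ in $K_r$, and similarly for $s$. In particular $K_r$ and $K_s$ intersect, and it suffices to prove that they are nested.

Let $T_0$ be the smallest subtree containing all columns of $Y\cap\Omega$. If $r$ is outer, then $K_r$ is disjoint from $T_0$. If $r$ is inner, then $e_r$ and $e_{r^\circ}$ are edges of $T_0$. There are three cases, up to symmetry.

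1. *Both rows are outer.* Then $K_r$ and $K_s$ are sides of two edges of a tree. They intersect and do not cover the tree, so they are nested.

2. *The row $r$ is outer and $s$ is inner.* Then $K_r$ is connected, meets $K_s$, and contains neither $e_s$ nor $e_{s^\circ}$. Hence $K_r\subseteq K_s$.

3. *Both rows are inner.* By the claim, $K_r$ contains no leaf of $T_0$. Hence $K_r\cap T_0$ is the path joining $e_r$ to $e_{r^\circ}$, and all its nodes have degree two in $T_0$. The same holds for $s$. Take a common node of $K_r$ and $K_s$. The node of $T_0$ nearest to it lies on both paths. Therefore the edges $e_r,e_{r^\circ},e_s,e_{s^\circ}$ lie on one path of $T_0$, on which they bound two overlapping intervals.

   If $r$ and $s$ have the same type, then the intervals have the common end $e_{r^\circ}$. They are thus nested, and so are $K_r$ and $K_s$.

   Suppose that the types differ. Then the four edges are distinct, and by symmetry we may assume that $e_t$ lies between $e_r$ and $e_{r^\circ}$ for some $t\in\{s,s^\circ\}$. The row $t$ splits every test set that $r$ splits. Any other test set split by $t$ would lie in $K_r$ and contain a column of $Y\cap\Omega$, contrary to the claim. So the types are equal after all, a contradiction. ∎

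**Theorem 8.** *For every $n$ there is a $k$ such that the following holds. Given an $n$-free matrix $A$, one can find in polynomial time a decomposition $A=F+R$, where $F$ is quasi-laminar and $R$ is a 0/1 matrix with at most $k$ distinct rows.*

*Proof.* Apply Lemmas 6 and 7, and let $F_0$ be the matrix with rows $r-p_r$, where sets are viewed as 0/1 vectors. The supports $L_r$ of these rows form a laminar family. Thus every obstruction in $F_0$ comes from $O_2$ or $O_3$. Such an obstruction has a column without zeros, so the supports of its rows form a chain.

Let $U_1$ be the set of all columns. In round $j$, stop if the restriction of $F_0$ to $U_j$ is quasi-laminar. Otherwise, choose an obstruction with rows $I_j$ and columns $J_j\subseteq U_j$ for which the set

$$
D_j=U_j\cap\bigcup_{r\in I_j}L_r
$$

is inclusion-minimal, and put $U_{j+1}=U_j\setminus D_j$. Note that $D_j=U_j\cap L_r$ for some $r\in I_j$.

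If $i<j$, then $F_0[I_i,J_j]=0$. If in addition the tuples $(p_r)_{r\in I_i}$ and $(p_r)_{r\in I_j}$ are equal, then

$$
A[I_j,J_j]-A[I_i,J_j]=F_0[I_j,J_j],
$$

which is an obstruction. The number of possible tuples is bounded. By the pigeonhole principle and Lemma 5, the process stops after a number $t$ of rounds that is bounded in terms of $n$.

Obtain $F$ from $F_0$ by setting row $r$ to zero on every $D_j$ that is contained in $L_r$. Row $r$ of $A-F$ is then the symmetric difference of $p_r$ and a union of some of $D_1,\dots,D_t$. Hence $A-F$ is a 0/1 matrix with at most $2^tk'$ distinct rows.

It remains to check that $F$ is quasi-laminar. Suppose that row $r$ of $F$ is nonzero on $D_j$. Then $L_r$ meets $D_j$ without containing it. By laminarity, $L_r\cap U_j\subsetneq D_j$, so the row vanishes on $U_{j+1}$. Thus each row of $F$ is nonzero on at most one of the parts $D_1,\dots,D_t,U_{t+1}$.

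The nonzero entries of an obstruction connect all its rows and columns. An obstruction in $F$ would therefore lie in a single part, and would also be an obstruction in $F_0$. The stopping rule excludes the part $U_{t+1}$. In a part $D_j$, the supports of its rows within $U_j$ would form a chain of proper subsets of $D_j$, contradicting the minimality of $D_j$. ∎

**Corollary 9.** *A hereditary class has unbounded defect if and only if, for some pattern, it contains $\Pi_n$ for every $n$.*

*Proof.* One direction is Lemma 4. For the other, Theorem 8 shows that for every $n$ the class contains $\Pi_n$ for some pattern. There are finitely many patterns, and $\Pi_{n+1}$ contains $\Pi_n$. So one pattern works for all $n$. ∎

### 3.3 Lower bounds

Informally, the difference between two consecutive row blocks of $\Pi_n$ isolates one copy of the obstruction $B-P$. We use one such copy for each triple in an instance of 3-dimensional matching. Additional columns cancel its effect on all other rows.

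**Lemma 10.** *Let $\mathcal A$ be a hereditary class that contains $\Pi_n(B,P,Q)$ for every $n$.*

*i) It is NP-complete to decide whether an instance over $\mathcal A$ has an H-matching.*

*ii) If $\mathcal A$ is closed under complements, then Max H-matching($\mathcal A$) is NP-hard.*

*iii) If $B$ has two rows, then Max Weight H-matching($\mathcal A$) is NP-hard.*

*iv) If $B$ has two rows and $P=Q$, then Max H-matching($\mathcal A$) is NP-hard.*

*All four statements hold when $G$ is a star forest, the capacities are at most two, and all other numbers are polynomially bounded.*

*Proof.* i) Membership in NP is clear. We reduce from perfect 3-dimensional matching [11]. We are given disjoint sets $X_1,X_2,X_3$ of size $q$ and triples $T_1,\dots,T_m\in X_1\times X_2\times X_3$. We may assume that $m>q$ and that every element $x$ lies in $m_x\ge1$ triples.

Let $O=B-P$, and take $a$ from Lemma 3. Write $a=a^+-a^-$, where $a^+$ and $a^-$ are the positive and negative parts of $a$. Put $|a|=a^++a^-$ and $\mu=m\|a\|_1$.

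The set system is a submatrix of $\Pi_{3m}$. For each $j\in[m]$ we keep:

- row block $3j-2$, the *reference sets* of $j$;
- row block $3j-1$, the *checking sets* of $j$;
- column block $3j-1$, with vertices $u_{j1},u_{j2},u_{j3}$;
- column block $3j$, with vertices $v_{j1},v_{j2},v_{j3}$.

Write $d(u_j),d(v_j)\in\mathbb Z^3$ for the degree vectors of these vertices. The reference and checking sets of $j$ differ only on the columns $u_j$, where they have the blocks $P$ and $B$, respectively. Hence

$$
(\text{degree sums of the checking sets of }j)-(\text{degree sums of the reference sets of }j)=O\,d(u_j). \tag{6}
$$

The other vertices of $G$, called *centres*, are the elements of $X_1\cup X_2\cup X_3$ and one additional vertex $x_0$. Join $u_{j\gamma}$ to the element of $T_j$ in $X_\gamma$, and join $v_{j\gamma}$ to $x_0$. Both edges have capacity $|a_\gamma|$. Thus the vector $z_j=d(u_j)-a^-$ is always between $0$ and $a$. Impose the following constraints.

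- Each $x\in X_\gamma$ has degree exactly $m_xa^-_\gamma+a_\gamma$. Equivalently, $\sum_{j:\,x\in T_j}z_{j\gamma}=a_\gamma$.
- The degree of $x_0$ is prescribed so that the prescribed degrees of all centres sum to $\mu$.
- The degree sums of the reference sets of $j$ equal $h_j=\big((j-1)Q+(m-j+1)P\big)|a|$.
- The degree sums of the checking sets of $j$ are between $h_j+Oa^-$ and $h_j+Oa^+$.

In any H-matching, (6) shows that $Oz_j$ is between $0$ and $Oa$. By Lemma 3, $z_j\in\{0,a\}$. The first constraint now says that the triples with $z_j=a$ cover every element exactly once.

Conversely, suppose that a perfect 3-dimensional matching is given. Set $d(u_j)=a^+$ for its triples and $d(u_j)=a^-$ for the other triples, and set $d(v_j)=|a|-d(u_j)$. Since $d(u_j)+d(v_j)=|a|$ for every $j$, there are $\mu$ edges in total, and the reference sets have the prescribed sums. The checking sets satisfy their bounds by (6), and the first constraint holds by the choice of the triples.

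ii) Drop all lower bounds. For each set $L$ that had lower bound $\ell_L$, add the set $U\setminus L$ with upper bound $\mu-\ell_L$. Every edge joins a centre to $U$, and the upper bounds of the centres sum to $\mu$. An H-matching with $\mu$ edges therefore gives every centre its prescribed degree, and has degree sum $\mu$ on $U$. So the H-matchings with $\mu$ edges are exactly the solutions of the instance in i).

iii) Here $Oa=0$, so the instance in i) prescribes the degree sum of every set exactly. Drop all lower bounds. Give each edge weight one plus the number of sets in $\mathcal L$ that contain its endpoint in $U$. The weight of $M$ is then

$$
|M|+\sum_{L\in\mathcal L}\sum_{v\in L}d_v\ \le\ \mu+\sum_{L\in\mathcal L}b_L .
$$

Equality holds exactly for the solutions of the instance in i).

iv) Delete the reference sets, the vertices $v_{j\gamma}$ and the centre $x_0$, and drop all lower bounds. Put $g=ma^-+qa$, and give the checking sets of every $j$ the upper bounds $Pg+Oa^-$. We ask for an H-matching whose size is the sum of the upper bounds of the centres.

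A multiset of this size that respects the bounds of the centres gives every centre its prescribed degree. Hence $\sum_jz_j=qa$ and $\sum_jd(u_j)=g$. Since $P=Q$, the checking sets of $j$ have degree sums $Pg+O\,d(u_j)$. Their bounds are thus equivalent to $Oz_j\le0$. But $\sum_jOz_j=qOa=0$, so the bounds all hold if and only if $Oz_j=0$ for every $j$. We conclude as in i). ∎

**Lemma 11.** *Let $\mathcal A$ be a hereditary class with unbounded defect and bounded Helly number. Then $\mathcal A$ contains every $\Pi_n$ of some pattern with two rows. If $\mathcal A$ also has bounded chain length, then this pattern satisfies $P=Q$.*

*Proof.* Take a pattern from Corollary 9, and suppose that $O=B-P$ has three rows. Then $O$ has no zero entry and has at least one entry $-1$. At such an entry, $B$ is $0$ and $P$ is $1$. If $P=Q$, this entry gives the complement of an identity matrix of order $n$ in $\Pi_n$, for every $n$. Hence $\Gamma=Q-P$ is nonzero.

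Group the blocks of $\Pi_{2n}$ into consecutive pairs. The new diagonal block minus the new upper block is

$$
\begin{pmatrix}O&0\\\Gamma&O\end{pmatrix}.
$$

Choose $\rho$ with $\Gamma_{\rho*}\ne0$ and choose $\tau\ne\rho$. Consider the two rows $(O_{\tau*},0)$ and $(\Gamma_{\rho*},O_{\rho*})$.

If $\Gamma_{\rho*}$ has a zero entry, then their supports cross. Otherwise $\Gamma_{\rho*}=O_{\rho*}$, because every nonzero entry of $\Gamma$ or $O$ equals one minus twice the corresponding entry of $P$. In that case the two rows violate Lemma 1 ii). In either case they contain an obstruction. Keeping its positions in every block gives a pattern with two rows.

Finally, an entry at which $P$ and $Q$ differ gives a triangular submatrix of $\Pi_n$, whose rows form a strictly increasing chain of $n$ sets. ∎

### 3.4 A polynomial-time algorithm

Let $A=F+R$ be as in Theorem 8, and let $R_1,\dots,R_k$ be the distinct rows of $R$. We extend all rows by zeros outside $U$. Once the values $R_i\cdot d$ are known, the bounds on $Ad$ become quasi-laminar constraints.

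Since capacities are binary, there may be exponentially many possible values. We first restrict them to a polynomial range. The argument follows Cook et al. [4], and similar proximity bounds appear in [12]. Let $\nu$ be the total number of vertices, edges and sets.

**Lemma 12.** *Fix $k$. Suppose that an H-matching exists, and let $x^*$ be an optimal solution of the linear relaxation. Then some optimal H-matching $x$ satisfies $\|x-x^*\|_\infty\le\nu^{O(k)}$.*

*Proof.* The constraints of the relaxation bound the linear forms $x_e$, $d_v$ and $(Ad)_r$. We first show that if setting some of these forms to zero defines a line, then this line contains a nonzero integer vector with entries at most $\Delta=\nu^{O(k)}$ in absolute value.

Add the variables $d_v$ with their defining equations, and the variables $y_S$ with the equations (1), taking $z=d$. For each twisted support, add real variables $s=f\cdot d/2$ and $t=f'\cdot d/2$. Equate $s+t$ and $s-t$ with the two signed sums in (2). The resulting system is bidirected. Finally add variables $\gamma_i$ with the $k$ equations $2\gamma_i=R_i\cdot d$. All added variables are determined by $x$.

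Each equation $(Ad)_r=0$ now states that some $\gamma_i$ is zero, or that one variable of the bidirected system equals $\pm\gamma_i$ or $\pm2\gamma_i$. Eliminate such variables by substitution, and delete the variables that are set to zero. We obtain a homogeneous system with a one-dimensional solution space and integer coefficients of absolute value $O(\nu)$. Its matrix is a bidirected matrix $D$ with $k$ additional rows and $k$ additional columns.

Let $D_0$ be a largest nonsingular square submatrix of $D$. Applying (F1) to the matrices $(D_0\ \ e_i)$ shows that $D_0^{-1}$ is half-integral, with entries of absolute value at most two. Use the rows of $D_0$ to eliminate the variables of $D_0$. By maximality, the rest of $D$ becomes zero. The remaining system thus has rank at most $2k$, and half-integral coefficients of absolute value $\nu^{O(1)}$.

By Cramer's rule, its solution line contains a nonzero integer vector with entries of absolute value $\nu^{O(k)}$. Substituting back and doubling proves the bound $\Delta$.

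Now let $\bar x$ be an optimal H-matching. Consider the cone of vectors on which every constraint form is zero or has the same sign as on $\bar x-x^*$. This cone is pointed, and its extreme rays lie on lines as above. Hence $\bar x-x^*=\sum_i\lambda_i\xi_i$, with at most $\nu$ terms, where $\lambda_i\ge0$ and the $\xi_i$ are integer vectors in the cone with $\|\xi_i\|_\infty\le\Delta$.

Put $\xi=\sum_i\lfloor\lambda_i\rfloor\xi_i$. On both $x^*+\xi$ and $\bar x-\xi$, every constraint form takes a value between its values on $x^*$ and $\bar x$. So both vectors are feasible for the relaxation. By the optimality of $x^*$, the weight of $\xi$ is at most zero. Therefore $\bar x-\xi$ is an optimal H-matching, and its distance from $x^*$ is at most $\nu\Delta$. ∎

Our main theorem now follows.

**Theorem 13.** *Let $\mathcal A$ be a hereditary class of 0/1 matrices.*

*i) If $\mathcal A$ has bounded defect, then General H-matching($\mathcal A$), with binary capacities and bounds and unary weights, can be solved in randomized polynomial time. The degree of the polynomial depends on $\mathcal A$.*

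*ii) If $\mathcal A$ has unbounded defect, then it is NP-complete to decide whether an instance over $\mathcal A$, with lower and upper bounds, has an H-matching.*

*iii) Let $\mathcal A$ have unbounded defect. Then Max H-matching($\mathcal A$) is NP-hard if $\mathcal A$ is closed under complements, or if $\mathcal A$ has bounded Helly number and bounded chain length. Max Weight H-matching($\mathcal A$) is NP-hard if $\mathcal A$ has bounded Helly number.*

*The hardness statements hold for star forests with capacities at most two and polynomially bounded numbers.*

*Proof.* Parts ii) and iii) follow from Corollary 9 and Lemmas 10 and 11.

For i), Lemma 4 gives an $n$ such that all members of $\mathcal A$ are $n$-free. Compute $A=F+R$ by Theorem 8, and solve the linear relaxation. If it is infeasible, then so is the instance.

Otherwise, Lemma 12 gives polynomially many candidates for the integer vector $g=(R_1\cdot d,\dots,R_k\cdot d)$. If an H-matching exists, then one of these candidates belongs to an optimal one. For each candidate, consider the integer program that consists of:

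- the equations $d_v=\sum_{e\ni v}x_e$, with the given bounds on $x_e$ and $d_v$;
- the system of Lemma 2 i) for the constraints $\ell_r-g_i\le F_r\cdot d\le b_r-g_i$, where $R_i$ is row $r$ of $R$;
- the $k$ equations $R_i\cdot d=g_i$.

The first two groups of equations form a bidirected system, and the last group has 0/1 coefficients. Solve each program by (F2), repeating the algorithm enough times to make the total error probability small. Return the best solution found, if there is one. ∎

## 4 Conclusion and Open Problems

We determined which hereditary classes of set systems can replace the hierarchy in $b$-matching with lower and upper bounds. Unless $\mathrm{NP}=\mathrm{RP}$, the classes that admit a randomized polynomial-time algorithm for unary weights are exactly those of bounded defect. Every other class contains one of finitely many families $\Pi_n(B,P,Q)$, and each of these families is hard. Under the additional assumptions of Theorem 13 iii), the same boundary applies to the problem of [8] and to its weighted version.

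The first open problem is to remove those assumptions. For the weighted problem with upper bounds only, the proof of Lemma 11 leaves just the three-row patterns with $P=Q$. For the cardinality problem, patterns with $P\ne Q$ also remain, and the two seniority lists of the introduction are a natural first case. The boundary for upper bounds only may well differ from the one found here.

A second problem is whether the algorithm can be made deterministic, or extended to binary weights. Both questions are tied to Exact Matching [14, 15], already at defect one. To see this, split each vertex of a red-blue graph into a copy for its red edges and a copy for its blue edges, and give each pair degree sum exactly one. One additional set, consisting of all red copies, then prescribes the number of red edges in a perfect matching.

Finally, our proof of Theorem 8 gives a very large bound on the defect of an $n$-free matrix. It would be interesting to know whether a polynomial bound holds.

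## References

[1] S. Berndt, M. Mnich and T. Stamm. New support size bounds and proximity bounds for integer linear programming. *SOFSEM*, 2024.

[2] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics*, 8:17–32, 1995.

[3] R. Campbell, J. P. Gollin, M. Hatzel, O. Kwon, R. McCarty, S. Oum and S. Wiederrecht. The Erdős–Pósa property for circle graphs as vertex-minors. Preprint, 2025.

[4] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[5] J. Dreier, N. Mählmann and S. Toruńczyk. Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. *STOC*, 2024.

[6] J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17:449–467, 1965.

[7] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, pages 89–92, 1970.

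[8] Y. Emek, S. Kutten, M. Shalom and S. Zaks. Hierarchical b-matching. arXiv:1904.10210, 2019.

[9] T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293, 2001.

[10] C.-C. Huang. Classified stable matching. *SODA*, 2010.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[12] A. Lassota and K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548, 2025.

[13] P. Madarasi. The simultaneous assignment problem. arXiv:2105.09439, 2021.

[14] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[15] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *Journal of the ACM*, 29:285–309, 1982.
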